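# A TWO-SIDED YOUNG INEQUALITY AND SHARP PARTIAL SUM CONDITIONS FOR STOCHASTIC APPROXIMATION WITH STATE-DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Robbins–Monro algorithm in a Hilbert space, for a regression function of linear growth, without assuming bounded iterates. On each unit window of algorithmic time, the weighted partial sums of the noise are assumed to have growth constants at most $\rho$ and Lipschitz constants at most $\sigma$, where $\rho$ and $\sigma$ are monotone subadditive functions of the summation interval. We define an explicit functional $\eta$ of these bounds. The algorithm converges if $\eta$ tends to zero and the drift is strong, or if $\eta$ is summable, the drift is weak and the gains are square summable. When $\sigma\le\rho$, each condition on $\eta$ is also necessary for convergence throughout the corresponding class. The proof rests on a form of Young's inequality that is exact, up to absolute constants and a boundary term, for every pair $\rho,\sigma$.

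## 1. Introduction

For additive noise, the condition of Kushner and Clark [7] on weighted partial sums is necessary and sufficient for convergence of the Robbins–Monro algorithm, under suitable assumptions on the regression function (Wang, Chong and Kulkarni [15]). For state-dependent noise, pathwise theorems impose a second requirement. Besides cancellation in the partial sums, they ask that the *norms* of the single observations be bounded on average, or that a related series of norms converge. This is so in Walk and Zsidó [14] for linear problems, in Watanabe [16] for unbounded nonlinear algorithms, and in the recent stability theorem of Liu, Chen and Zhang [9]. For positive semidefinite matrices the second requirement follows from the first; see Kouritzin and Sadeghi [5].

Both requirements are upper bounds on partial sums of the noise, the first over long intervals and the second over intervals of length one. We therefore ask: *which systems of bounds on the partial sums force convergence?*

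For regression functions of linear growth, Theorems A and B give sufficient conditions under a weak and a strong drift assumption respectively. They contain the two theorems of [16] and need no a priori bound on the iterates. Theorem C shows that these conditions are necessary for every system of bounds in which the Lipschitz bound does not exceed the growth bound. Necessity is meant in the worst case: if the condition fails, some noise obeying the bounds destroys convergence. As an application we obtain a theorem of Rademacher–Menshov type for multiplicative noise which is merely uncorrelated. As in [16], our bounds are uniform in the state, so we do not recover results such as [9], which use only pointwise averaging in finite dimension.

That small rapid oscillations can create a drift is classical; see Kurzweil and Jarník [6]. Upper estimates for this drift go back to Young [17, 18]. They were applied to differential and difference equations by Lyons [11] and Davie [2], and extended by Catellier and Gubinelli [1] and Łochowski [10]. Leśniewicz and Orlicz [8] studied their sharpness for classes of generalized variation. Here we need matching upper and lower estimates for two arbitrary bounds, which may vary in any way with time and scale. These are Lemmas 2 and 3, and in this generality they appear to be new.

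## 2. The Robbins–Monro Stochastic Approximation Algorithm

Let $H\ne\{O\}$ be a real separable Hilbert space, let $M:H\to H$ be Borel measurable, and let $M(\theta)=O$. Let $Z_n(x,\omega)$ be jointly measurable $H$-valued random fields on a probability space $(\Omega,\mathcal A,P)$. We consider the procedure of Robbins and Monro [13] with positive gains $a_n$.

*Algorithm:*
$$X_{n+1}=X_n-a_n\{M(X_n)+Z_n(X_n)\},\qquad n=1,2,\dots. \tag{2.1}$$

For a map $Z:H\to H$ put
$$\|Z\|_0=\sup_x\frac{\|Z(x)\|}{\|x\|+1},\qquad \|Z\|_1=\sup_{x\ne y}\frac{\|Z(x)-Z(y)\|}{\|x-y\|},\qquad \|Z\|_*=\max\{\|Z\|_0,\|Z\|_1\}.$$

Theorem B of [16] assumes that, on intervals where $\sum a_i$ stays bounded, $\|\sum a_iZ_i\|_*$ is of order $\delta_n^2$, with $\delta_n\downarrow0$. It also assumes that $\delta_n\|X_n\|$ is bounded and that $\sum a_i\|Z_i\|_0$ is bounded on those intervals. The last assumption, B6 of [16], is the one whose exact replacement we seek. Following Györfi [4] and Watanabe, we argue on a fixed sample path.

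## 3. Preliminaries

An *interval* is a finite set of consecutive integers. Throughout this section $I=[m,n]$ is fixed, and we write $u_J=\sum_{i\in J}u_i$.

A *majorant* on $I$ is a function $\rho$ from subintervals of $I$ to $[0,\infty)$ which vanishes on the empty set, increases under inclusion, and satisfies $\rho(J\cup J')\le\rho(J)+\rho(J')$ whenever $J\cup J'$ is an interval. If $\rho(J)>0$, then $\bar\rho(J)$ denotes the largest number $2^p$, $p\in\mathbb Z$, not exceeding $\rho(J)$.

Let $\rho,\sigma$ be majorants and put $w=\rho\sigma$. A family $\mathcal F$ of subintervals of $I$ is *lacunary* if any two members are disjoint or nested, and
$$J\subsetneq J',\quad J,J'\in\mathcal F\quad\Longrightarrow\quad \rho(J)\le\tfrac12\rho(J')\ \text{ and }\ \sigma(J)\le\tfrac12\sigma(J').$$
Define
$$\Gamma=\Gamma(\rho,\sigma;I)=\max_{\mathcal F\text{ lacunary}}\ \sum_{J\in\mathcal F}\rho(J)\sigma(J),\qquad \eta=\rho(I)+\sigma(I)+\Gamma. \tag{3.1}$$
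Members with $w(J)=0$ may always be omitted.

A nonnegative interval function $\tau$ is *superadditive* if $\sum_k\tau(J_k)\le\tau(J)$ for disjoint $J_k\subset J$. The functional $\Gamma$ is superadditive in the interval and homogeneous in each majorant.

The *depth* of $J\in\mathcal F$ is the number of members strictly containing $J$. Members of depth $k$ are disjoint and satisfy $\sigma(J)\le2^{-k}\sigma(I)$. Hence, for superadditive $\tau$,
$$\sum_{J\in\mathcal F}\tau(J)\sigma(J)\le2\tau(I)\sigma(I). \tag{3.2}$$

**LEMMA 1.** *If $\chi$ is a majorant, $\tau$ is superadditive and $\chi\le\rho+\tau$, then*
$$\Gamma(\chi,\sigma;I)\le16\,\Gamma(\rho,\sigma;I)+4\tau(I)\sigma(I).$$

PROOF. Take a lacunary family for $(\chi,\sigma)$. By (3.2), its members with $\chi\le2\tau$ contribute at most $4\tau(I)\sigma(I)$. The others form a family $\mathcal F'$ on which $0<\chi\le2\rho$.

For $J\in\mathcal F'$, let $k(J)$ count the members of $\mathcal F'$ that strictly contain $J$ and have the same value of $\bar\rho$. Comparison with the largest such member, if there is one, gives $\chi(J)\le2^{2-k(J)}\rho(J)$. Distinct nested members with the same $k$ have different values of $\bar\rho$. So the members with given $k$ and given parity of $\log_2\bar\rho$ are lacunary for $(\rho,\sigma)$. Thus $\mathcal F'$ contributes at most $2\sum_{k\ge0}2^{2-k}\Gamma=16\Gamma$. Q.E.D.

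**LEMMA 2.** *Let $x_m,\dots,x_{n+1}\in H$ and $W_i:H\to H$ satisfy*
$$\|x_{l+1}-x_k\|\le\rho(J),\qquad\|W_J\|_1\le\sigma(J)\qquad\text{for all }J=[k,l]\subset I.$$
*Then*
$$\Big\|\sum_{i\in I}\{W_i(x_i)-W_i(x_m)\}\Big\|\le18\,\Gamma.$$

PROOF. Put $x(J)=x_{\min J}$ and $R(J)=\sum_{i\in J}\{W_i(x_i)-W_i(x(J))\}$. If $w(J)=0$, then $R(J)=O$.

Suppose $w(J)>0$. Call $B\subset J$ *small* if $\rho(B)\le\rho(J)/2$ and $\sigma(B)\le\sigma(J)/2$. Working from the left, repeatedly remove from $J$ the shortest initial interval which is not small. This gives blocks $B_1,B_2,\dots$ and a small, possibly empty, remainder $B'$. Let $B_k^\circ$ be $B_k$ without its last element. The *children* of $J$ are those of the small intervals $B_k^\circ$, $B'$ on which $w>0$.

With $T(B)=W_B(x(B))-W_B(x(J))$ we have
$$R(J)=R(B')+T(B')+\sum_k\{R(B_k)+T(B_k)\}.$$
Here $\|T(B')\|\le w(J)$ and $\|R(B_k)-R(B_k^\circ)\|\le w(B_k)$.

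Say that $B_k$ is of the first kind if $\rho(B_k)>\rho(J)/2$. In that case $\|T(B_k)\|\le\sigma(B_k)\rho(J)\le2w(B_k)$. The other blocks, of the second kind, satisfy $\sigma(B_k)>\sigma(J)/2$. For a maximal run $B_a,\dots,B_b$ of these, put $S_k=W_{B_k\cup\dots\cup B_b}$. Partial summation gives
$$\sum_{k=a}^bT(B_k)=S_a(x(B_a))-S_a(x(J))+\sum_{k=a+1}^b\{S_k(x(B_k))-S_k(x(B_{k-1}))\}.$$
The norm of this sum is at most $w(J)+2\sum_{k=a}^bw(B_k)$. If $a>1$, then $w(J)\le4w(B_{a-1}\cup B_a)$, and these unions are disjoint for different runs. Therefore
$$\Big\|R(J)-\sum_{J'\text{ child}}R(J')\Big\|\le2w(J)+3\sum_kw(B_k)+4\sum_{\text{runs},\,a>1}w(B_{a-1}\cup B_a)\le9\sum_{D\in\mathcal D(J)}w(D), \tag{3.3}$$
where $\mathcal D(J)$ is whichever of the families $\{J\}$, $\{B_k\}$, $\{B_{a-1}\cup B_a\}$ has the largest total weight. Each of these families consists of disjoint intervals.

Apply (3.3) to $I$, to its children, and so on. This process terminates. Suppose that $J'$ lies at least two generations below $J$, and that $D'\in\mathcal D(J')$ meets $D\in\mathcal D(J)$. Then $D$ contains the child $J_1$ of $J$ containing $J'$, and $D'$ is small in $J_1$. Consequently the families $\mathcal D(J)$ from the even generations together form a lacunary family, without repetitions. The same holds for the odd generations. Hence $\|R(I)\|\le18\Gamma$. Q.E.D.

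For real sequences on $I$, put $A(u,v)=\sum_{i<j}u_iv_j$. Suppose that
$$|u_J|\le\rho(J),\qquad|v_J|\le\sigma(J)\qquad\text{for all intervals }J\subset I. \tag{3.4}$$
Lemma 2, with $x_j=\sum_{i<j}u_i$ and $W_j(x)=v_jx$, gives $|A(u,v)|\le18\Gamma$. The next lemma is the converse. The redistribution of mass in its proof is akin to the martingale description of Lipschitz functions on arcs by Freeman and Gartland [3].

**LEMMA 3.** *There are real sequences satisfying (3.4) such that*
$$A(u,v)\ge c_0\Gamma-w(I),\qquad c_0=10^{-8}.$$

PROOF. We identify sequences with signed measures on $I$. Let $\mathcal F$ attain the maximum in (3.1), with $w>0$ on all its members.

*Step 1: a measure on each member.* For $J=[k,l]\in\mathcal F$, define a measure $\mu_J$ on $J$, of mass $\rho(J)$, by
$$\mu_J([k,i])=\min\{\rho(J),\ (3\rho([k,i])-\rho(J))^+\}.$$
For every interval $E\subset I$, subadditivity gives
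$$\mu_J(E)\le3\rho(E),\qquad\text{and}\qquad\mu_J(E)=0\ \text{ if }E\not\subset J\text{ and }3\rho(E)\le\rho(J). \tag{3.5}$$
For the second assertion, note that $E\cap J$ is then an initial or final segment of $J$. Define $\mu'_J$ in the same way from $\sigma$.

*Step 2: selection.* Keep the maximal members of $\mathcal F$, and treat the others in order of increasing depth. If $P$ is the smallest kept member strictly containing $J$, keep $J$ exactly when
$$\mu_P(J)\le\rho(J)/2\quad\text{and}\quad\mu'_P(J)\le\sigma(J)/2.$$
The rejected members attached to a given $P$ and lying $k$ levels below it are disjoint. Each satisfies
$$w(J)\le2^{1-k}\{\mu_P(J)\sigma(P)+\mu'_P(J)\rho(P)\}.$$
Their total weight, summed over $k\ge1$, is at most $4w(P)$. So the kept family $\mathcal G$ satisfies
$$\sum_{J\in\mathcal G}w(J)\ge\Gamma/5. \tag{3.6}$$

*Step 3: redistribution.* The children of $J\in\mathcal G$ are now the maximal members of $\mathcal G$ strictly inside $J$. Define measures $\nu_J$, starting from the smallest members. Outside the children of $J$ put $\nu_J=\mu_J$, and on a child $J'$ put
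$$\nu_J=\frac{\mu_J(J')}{\rho(J')}\,\nu_{J'}.$$
Then $\nu_J$ has mass $\rho(J)$, $\nu_J(J')=\mu_J(J')$, and $\nu_J\le\nu_{J'}/2$ on $J'$. We claim that every interval $E\subset I$ satisfies
$$\sum_{J\in\mathcal G:\ \rho(J)>\rho(E)}\nu_J(E)\le162\,\rho(E). \tag{3.7}$$

Call the members in this sum *large*. Let $E_J$ be the set of $i\in E$ for which $J$ is the smallest large member containing $i$. Along the chain of large members containing $i$, the masses at $i$ are at least halved at each step. Hence the sum is at most $2\sum_J\nu_J(E_J)$.

Let $\tilde E$ be the union of $E$ with all members that meet $E$ and are not large. It is an interval with $\rho(\tilde E)\le3\rho(E)$. Since $E_J$ avoids the large children of $J$,
$$\nu_J(E_J)\le\mu_J(\tilde E)\le9\rho(E).$$
It remains to count the nonzero terms. Among the large members containing $E$, only the smallest can have $E_J\ne\emptyset$. If $E\not\subset J$ and $\nu_J(E_J)>0$, then (3.5) gives $\rho(E)<\rho(J)<9\rho(E)$. Such a $J$ is not contained in $E$, so it contains an endpoint of $E$. Lacunarity allows at most four such members for each endpoint. There are thus at most nine nonzero terms, which proves (3.7).

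Construct $\nu'_J$ likewise from $\mu'_J$. Put $p_J=\nu_J/\rho(J)$ and $p'_J=\nu'_J/\sigma(J)$. These are probability measures on $J$.

*Step 4: two systems of signed measures.* For each value $s$ of $\bar\rho$, the members of $\mathcal G$ with $\bar\rho=s$ are disjoint. List them from left to right as $P_1,P_2,\dots$, and form the measures
$$f=s\,(p_{P_j}-p_{P_{j-1}}),\qquad p_{P_0}=0.$$
For an interval $E$, the sequence $j\mapsto p_{P_j}(E)$ is unimodal with values in $[0,1]$. So the class $s$ contributes at most $2s$ to $\sum_f|f(E)|$. Using this when $s\le\rho(E)$, and (3.7) when $s>\rho(E)$, we get
$$\sum_f|f(E)|\le(4+2\cdot162)\rho(E)=328\,\rho(E). \tag{3.8}$$

For each value $t$ of $\bar\sigma$, list the members with $\bar\sigma=t$ from left to right as $J_1,\dots,J_l$. Call $J_k$ *good* if $1<k<l$ and $\bar\rho(J_{k-1})\le\bar\rho(J_k)$. For good $J_k$ put
$$g_{J_k}=t\,(p'_{J_{k+1}}-p'_{J_{k-1}}).$$
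This is a sum of two consecutive differences, so the argument for (3.8) gives
$$\sum_{J\text{ good}}|g_J(E)|\le656\,\sigma(E). \tag{3.9}$$

If $1<k<l$ and $J_k$ is not good, then $\bar\rho(J_k)\le\bar\rho(J_{k-1})/2$. Hence, within the class $t$,
$$\sum_{\text{good}}\bar\rho(J_k)\ge\tfrac12\sum_k\bar\rho(J_k)-2\rho(I).$$
Multiply by $t$ and sum over the classes. Since $\sum t\le2\sigma(I)$ and $\bar\rho\bar\sigma\ge w/4$, (3.6) yields
$$\sum_{J\text{ good}}\bar\rho(J)\bar\sigma(J)\ge\Gamma/40-4w(I). \tag{3.10}$$

*Step 5: choice of signs.* Let $J$ be good, with neighbours $J^-$ and $J^+$ in its $\bar\sigma$-class. Write $J=P_h$ in its $\bar\rho$-class, and put
$$\psi(j)=A(p_{P_j},\,p'_{J^+}-p'_{J^-}),\qquad0\le j\le h.$$
Then $\psi(j)=0$ if $j=0$ or $P_j$ lies to the left of $J^-$. Also $\psi(j)=1$ if $P_j$ lies to the right of $J^-$, as $P_h$ does. Since $\bar\rho(J^-)\le\bar\rho(J)$, no $P_j$ is strictly inside $J^-$, and so at most one $P_j$ meets $J^-$. Thus some increment of $\psi$ is at least $1/2$. That is,
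$$\max_f|A(f,g_J)|\ge\tfrac12\bar\rho(J)\bar\sigma(J).$$

Let $u=\sum_f\pm f$ with independent symmetric signs. The expectation of $|A(u,g_J)|$ is at least $\max_f|A(f,g_J)|$. By (3.10), some choice of signs gives
$$\sum_{J\text{ good}}|A(u,g_J)|\ge\Gamma/80-2w(I).$$
Choose $v=\sum\pm g_J$ so that $A(u,v)$ equals the left side. By (3.8) and (3.9), the sequences $u/328$ and $v/656$ have the required properties. Q.E.D.

When the two majorants coincide, $\Gamma$ has a simpler description.

**LEMMA 4.** *Let $\mathcal N(s)$ be the largest number of disjoint subintervals of $I$ with $\rho\ge s$. Then*
$$\frac16\int_0^\infty s\,\mathcal N(s)\,ds\le\Gamma(\rho,\rho;I)\le11\int_0^\infty s\,\mathcal N(s)\,ds.$$

PROOF. Put $S=\sum_{p\in\mathbb Z}4^p\mathcal N(2^p)$. The integral lies between $3S/8$ and $3S/2$. Members of a lacunary family with $\bar\rho=2^p$ are disjoint, so $\Gamma\le4S$.

Conversely, let $\mathcal A_p$ consist of $\mathcal N(2^p)$ disjoint intervals, each minimal subject to $\rho\ge2^p$. Give each the weight $4^p$. Over all $p$, the singletons have total weight at most $\frac43\sum_i\rho(\{i\})^2\le\frac43\Gamma$. The other members of $\mathcal A_p$ satisfy $\rho<2^{p+1}$.

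Discard those which meet, without being contained in, a member of some $\mathcal A_{p+2k}$, $k\ge1$. The discarded weight is at most $2S\sum_{k\ge1}16^{-k}=2S/15$. The remaining non-singletons form two lacunary families, according to the parity of $p$. Therefore $S\le\frac43\Gamma+\frac2{15}S+2\Gamma$, and so $S\le4\Gamma$. Q.E.D.

The last two lemmas transfer these estimates to recursions.

**LEMMA 5.** *Let $\|M(x)\|\le C(\|x\|+1)$ and $\sum_{i\in I}a_i\le2$. Suppose that (2.1) holds on $I$, and that $W_i=a_iZ_i$ satisfies $\|W_J\|_0\le\rho(J)$ and $\|W_J\|_1\le\sigma(J)$ for all intervals $J\subset I$. There are $\eta_0,K>0$, depending only on $C$, such that $\eta\le\eta_0$ implies*
$$\|X_{n+1}\|^2\le\|X_m\|^2-2\sum_{i\in I}a_i\langle M(X_i),X_i\rangle+K\Big(\eta+\sum_{i\in I}a_i^2\Big)(\|X_m\|^2+1).$$

PROOF. Put $L=1+\max_{m\le i\le n+1}\|X_i\|$, and define
$$\chi(J)=\max_{[k,l]\subset J}\|X_{l+1}-X_k\|,\qquad\Gamma^*(J)=\Gamma(\chi,\sigma;J).$$
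The function $\chi$ is a majorant, so Lemma 2 gives
$$\Big\|\sum_{i\in J}W_i(X_i)\Big\|\le L\rho(J)+18\Gamma^*(J). \tag{3.11}$$
Hence $\chi\le L\rho+\tau$, where $\tau(J)=CL\sum_{i\in J}a_i+18\Gamma^*(J)$ is superadditive. By Lemma 1,
$$\Gamma^*(I)\le16L\Gamma+4\sigma(I)\{2CL+18\Gamma^*(I)\}.$$
If $\eta\le1/144$, it follows that $\Gamma^*(I)\le32L\Gamma+16CL\sigma(I)$. By (3.11), the sums $Q_k=\sum_{m\le i<k}W_i(X_i)$ then satisfy $\|Q_k\|\le K_1L\eta$, with $K_1$ depending only on $C$.

Gronwall's inequality gives $L\le e^{2C}(\|X_m\|+1+K_1L\eta)$. For small $\eta_0$ we conclude that $L\le2e^{2C}(\|X_m\|+1)$.

Finally, $U_k=X_k+Q_k$ satisfies $U_m=X_m$ and $U_{k+1}=U_k-a_kM(X_k)$. Thus
$$\|U_{k+1}\|^2\le\|U_k\|^2-2a_k\langle M(X_k),X_k\rangle+2CK_1L^2\eta a_k+C^2L^2a_k^2.$$
Sum over $k$ and use $\|X_{n+1}\|^2\le\|U_{n+1}\|^2+2K_1L^2\eta$. Q.E.D.

**LEMMA 6.** *There is an absolute constant $c_1>0$ with the following property. If $\sigma\le\rho$, there are real sequences with $|u_J|\le\rho(J)/2$ and $|b_J|\le\sigma(J)/2$ for all intervals $J\subset I$, such that every real solution of*
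$$x_{i+1}=(1+b_i)x_i+u_i-d_i\quad(i\in I),\qquad D:=|x_m|+\sum_{i\in I}|d_i|\le\tfrac1{10},$$
*satisfies $\max_i|x_i|\le1$ and*
$$x_{n+1}\ge c_1\min\{1,\eta\}-2D.$$

PROOF. Put $\gamma=c_0/176$. Multiplying both majorants by a suitable factor at most $1/2$ changes $\eta$ into $\min\{\eta/4,\gamma\}$. It therefore suffices to assume $\eta\le\gamma$, to allow $|u_J|\le\rho(J)$ and $|b_J|\le\sigma(J)$, and to prove the lower bound $c_0\eta/16-2D$.

If $\rho(I)\ge c_0\eta/16$, take $b_i=0$ and $u_i=\rho([m,i])-\rho([m,i-1])$.

Otherwise $\Gamma\ge\eta/2$. Take $u,v$ from Lemma 3 and put
$$h_i=1+\tfrac12\sum_{j>i}v_j\in[\tfrac34,\tfrac54],\qquad b_i=\log\frac{h_{i-1}}{h_i},\qquad\pi_i=(1+b_i)e^{-b_i}.$$
Then $|b_J|\le\sigma(J)$ and $0\le1-\pi_i\le b_i^2\le w(\{i\})$. Hence $\sum_i(1-\pi_i)\le\Gamma\le\eta$.

The numbers $y_i=h_ix_{i+1}$ satisfy $y_i=\pi_iy_{i-1}+h_i(u_i-d_i)$. With $Y=\max|y_i|$, this gives
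$$|y_k-S_k|\le\tfrac54D+\eta Y,\qquad S_k=\sum_{i\le k}h_iu_i=h_ku_{[m,k]}+\tfrac12\sum_{i<j\le k}u_iv_j.$$
By Lemma 2, $|S_k|\le9\eta$. It follows that $Y\le\frac32D+11\eta$, and so $|x_i|\le1$. By Lemma 3,
$$S_n\ge c_0\eta/4-2\rho(I)\ge c_0\eta/8.$$
Therefore $x_{n+1}=y_n\ge c_0\eta/8-11\eta^2-2D\ge c_0\eta/16-2D$. Q.E.D.

## 4. Assumptions

Let $\Omega_0\in\mathcal A$ have probability one. We use the following assumptions.

**C1:** $a_n\to0$ and $\sum_na_n=\infty$.

**C2:** $\|M(x)\|\le C(\|x\|+1)$ for all $x\in H$.

**C3** (weak drift)**:** $\inf_{\varepsilon<\|x-\theta\|<1/\varepsilon}\langle M(x),x-\theta\rangle>0$ for every $0<\varepsilon<1$.

**C3′** (strong drift)**:** For some $\lambda>0$, $\langle M(x),x-\theta\rangle\ge\lambda\|x-\theta\|^2$ for all $x\in H$.

Put $n_1=1$, and let $I_r=[n_r,n_{r+1}-1]$ be the shortest interval beginning at $n_r$ for which $t_r=\sum_{i\in I_r}a_i\ge1$. We call $I_r$ the $r$-th *window* and denote its number of elements by $N_r$. By C1, $t_r\le2$ for large $r$.

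**C4:** For each $\omega\in\Omega_0$ and each $r$ there are majorants $\rho_r,\sigma_r$ on $I_r$ such that, for every interval $J\subset I_r$,
$$\Big\|\sum_{i\in J}a_iZ_i\Big\|_0\le\rho_r(J),\qquad\Big\|\sum_{i\in J}a_iZ_i\Big\|_1\le\sigma_r(J).$$

If each $Z_i$ is Lipschitz, C4 always holds with the *least* majorants, namely the maxima of the left sides over subintervals of $J$. Our conditions concern
$$\eta_r=\rho_r(I_r)+\sigma_r(I_r)+\Gamma(\rho_r,\sigma_r;I_r). \tag{4.1}$$
For additive noise and the least majorants, $\sigma_r=0$ and $\eta_r\to0$ is the Kushner–Clark condition.

**REMARK.** The hypotheses of [16] imply ours. Use the least majorants and the sequences $\alpha_n\ge\|Z_n\|_0$ and $\delta_n\downarrow0$ of that paper, and let $K$ denote constants depending on $\omega$. By (3.2),
$$\Gamma(\rho_r,\sigma_r;J)\le2\sigma_r(J)\sum_{i\in J}a_i\alpha_i. \tag{4.2}$$
Under B5 of [16], partial summation gives $\rho_r(I_r)+\sigma_r(I_r)\le K\delta_{n_r}^2$. Then B6 and (4.2) give $\eta_r\to0$.

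Under A0(i), A0(ii), A1 and A5 of [16], partial summation gives $\rho_r(J)+\sigma_r(J)\le K\delta_{\min J}$. This holds even if $\delta_n^3$ is replaced by $\delta_n$ in A5. By A6(i), $\sum_r\delta_{n_r}<\infty$. Divide the positive integers into the intervals $P_p=\{i:2^p\le\delta_i<2^{p+1}\}$, and take a lacunary family in each window. By (4.2), the members inside $P_p$ contribute at most $K\sum_{i\in P_p}a_i\alpha_i\delta_i$. The members which begin in $P_p$ and leave it form a chain, and contribute at most $K4^p$. Hence A6(ii) gives $\sum_r\eta_r<\infty$.

Neither deduction uses the assumptions $\sup_n\delta_n\|X_n\|<\infty$ and $\sum a_n^2\alpha_n^2<\infty$ made in [16].

## 5. Results

**THEOREM A.** *Assume C1, C2, C3, C4 and $\sum a_n^2<\infty$. If $\sum_r\eta_r<\infty$ on $\Omega_0$, then*
$$\lim_{n\to\infty}\|X_n-\theta\|=0\quad a.s. \tag{5.1}$$

PROOF. A translation multiplies $C$ and $\rho_r$ by at most $1+\|\theta\|$, so we may take $\theta=O$. Fix $\omega\in\Omega_0$. With $K$ from Lemma 5, put
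$$e_r=K\Big(\eta_r+\sum_{i\in I_r}a_i^2\Big),\qquad y_r=\|X_{n_r}\|^2.$$
For large $r$, Lemma 5 applies to every $[k,l]\subset I_r$ and gives
$$\|X_{l+1}\|^2\le(1+e_r)\|X_k\|^2+e_r-2\sum_{i=k}^la_i\langle M(X_i),X_i\rangle. \tag{5.2}$$
The inner products are nonnegative and $\sum e_r<\infty$. Taking $[k,l]=I_r$, we find that $y_r$ converges and that $\sum_ia_i\langle M(X_i),X_i\rangle<\infty$. Taking $k=n_r$ and arbitrary $l$, we find that $\{X_n\}$ is bounded.

Now C1 and C3 imply $\liminf\|X_n\|=0$. By (5.2) with $l=n_{r+1}-1$, it follows that $\liminf y_r=0$. Hence $y_r\to0$, and (5.2) with $k=n_r$ gives (5.1). Q.E.D.

**THEOREM B.** *Assume C1, C2, C3′ and C4. If $\eta_r\to0$ on $\Omega_0$, then (5.1) holds.*

PROOF. In the preceding notation, $e_r\to0$ and (5.2) again holds for large $r$. When $e_r\le1$, it gives $2\|X_k\|^2\ge y_{r+1}-e_r$ for every $k\in I_r$. Since $t_r\ge1$, C3′ yields
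$$2\sum_{i\in I_r}a_i\langle M(X_i),X_i\rangle\ge\lambda(y_{r+1}-e_r).$$
Substituting this into (5.2), we obtain
$$y_{r+1}\le\frac{1+e_r}{1+\lambda}\,y_r+e_r. \tag{5.3}$$
Thus $y_r\to0$, and (5.1) follows as before. Q.E.D.

The same proof shows that $\{X_n\}$ is bounded whenever $\limsup\eta_r$ is below a positive constant depending only on $C$, $\lambda$ and $\theta$.

**THEOREM C.** *Assume C1. Let $\rho_r,\sigma_r$ be arbitrary nonrandom majorants on the windows, with $\sigma_r\le\rho_r$.*

*(i) If $\eta_r\not\to0$, there are nonrandom affine fields $Z_n$ satisfying C4 with these majorants such that, for $M(x)=x$, no initial value gives $X_n\to O$.*

*(ii) If $\sum_r\eta_r=\infty$, there are a bounded continuous $M$ satisfying C3 with $\theta=O$, nonrandom fields $Z_n$ satisfying C4 with these majorants, and an initial value such that $\|X_n\|\to\infty$.*

PROOF. We construct the noise for $H=\mathbb R$. For general $H$, use the fields $Z_n(\langle x,e\rangle)e$ with a unit vector $e$, and in (ii) start on the line spanned by $e$. On each window take $u_i,b_i$ from Lemma 6.

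(i) Put $a_iZ_i(x)=-(b_ix+u_i)$. Since $\sigma_r\le\rho_r$, C4 holds. Suppose that $X_n\to0$. Apply Lemma 6 on $I_r$ with $x_i=X_i$ and $d_i=a_iX_i$. Then $D\to0$ as $r\to\infty$, so the lemma forces $\eta_r\to0$. This is a contradiction.

(ii) Put $s_r=c_1\sum_{j<r}\min\{1,\eta_j\}$. Since $s_r\to\infty$, there is a positive, continuous, nonincreasing function $\phi$ on $[0,\infty)$ with $\sum_rt_r\phi(s_r)\le1/10$. The function
$$M(x)=\frac{\phi(\|x\|)\,x}{1+\|x\|}$$
is bounded and continuous, and satisfies C3.

Let $X_1=2$ and $q(x)=\max\{-1,\min\{x,1\}\}$. Once $z_r=X_{n_r}$ has been determined, put
$$a_iZ_i(x)=-\{b_i\,q(x-z_r)+u_i\},\qquad i\in I_r.$$
Again C4 holds. We show by induction that
$$z_r\ge2+s_r-2\sum_{j<r}t_j\phi(s_j)\ge1+s_r. \tag{5.4}$$
This is true for $r=1$. Assume it for $r$, and put $x_i=X_i-z_r$. As long as $|x_i|\le1$, we have $X_i\ge s_r$, and the recursion of Lemma 6 holds with $|d_i|=a_i|M(X_i)|\le a_i\phi(s_r)$. Applying the lemma with all later $d_j$ set to zero gives $|x_{i+1}|\le1$. Hence that recursion holds throughout $I_r$, and
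$$z_{r+1}-z_r\ge c_1\min\{1,\eta_r\}-2t_r\phi(s_r).$$
This proves (5.4) for $r+1$. Since $X_i\ge s_r$ on $I_r$, we conclude that $X_n\to\infty$. Q.E.D.

For a single bound on the norm $\|\cdot\|_*$, the criterion becomes an integral test.

**COROLLARY 1.** *Assume C1. Let $\rho_r$ be nonrandom majorants on the windows, with counting functions $\mathcal N_r$ as in Lemma 4. Then (5.1) holds for every initial value, every $M$ satisfying C2 and C3′, and every noise satisfying C4 with $\sigma_r=\rho_r$, if and only if*
$$\int_0^\infty s\,\mathcal N_r(s)\,ds\to0. \tag{5.5}$$
*If $\rho_r(J)=\varphi_r(\#J)$ depends only on the length of $J$, then (5.5) is equivalent to*
$$N_r\sum_{l=1}^{N_r}\frac{\varphi_r(l)^2}{l^2}\to0. \tag{5.6}$$

PROOF. Since $\rho_r(I_r)^2\le\Gamma(\rho_r,\rho_r;I_r)$, Lemma 4 shows that (5.5) is equivalent to $\eta_r\to0$. Apply Theorems B and C.

In the second case, dropping the index $r$, the integral equals
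$$\tfrac12\sum_{l=1}^N\lfloor N/l\rfloor\{\varphi(l)^2-\varphi(l-1)^2\}.$$
Up to absolute factors this is $N\sum_{l<N}\varphi(l)^2/(l(l+1))+\varphi(N)^2$. As $\varphi(l)\ge\varphi(N)/2$ for $l\ge N/2$, it is comparable to the expression in (5.6). Q.E.D.

**REMARK.** We record three consequences for the class of Corollary 1.

(a) Take $\varphi_r(l)=\min\{\varepsilon_r,\,lV_r/N_r\}$, where $\varepsilon_r\le V_r\le N_r\varepsilon_r$. Here $\varepsilon_r$ bounds the partial sums and $V_r$ bounds the total variation. Condition (5.6) becomes $\varepsilon_rV_r\to0$.

(b) Let $a_n=1/n$, $0<\beta<1$ and $0\le\kappa\le\beta$. Consider the bounds
$$\Big\|\sum_{i\le n}Z_i\Big\|_*=O(n^\beta),\qquad\|Z_n\|_*=O(n^\kappa).$$
Since $n_{r+1}/n_r\to e$, partial summation shows that they are equivalent, up to constants, to the bounds in (a) with $\varepsilon_r=n_r^{\beta-1}$ and $V_r=N_rn_r^{\kappa-1}$. They therefore guarantee convergence exactly when $\beta+\kappa<1$.

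Now take $\beta=3/4$ and $\kappa=1/4$, and multiply the majorants by a small constant. The iterates of Theorem C(i) are then bounded, by (5.3). By partial summation, this example satisfies B0 to B5 of [16] with $\delta_n=n^{-1/8}$. So B6 cannot simply be deleted from that paper's Theorem B.

(c) If the $p$-variation of the partial sums on $I_r$ is $v_r$, with $1\le p<2$, then the least majorant gives an integral in (5.5) of at most $v_r^2/(2-p)$. Thus vanishing $p$-variation suffices. Vanishing $2$-variation does not: the choice $\varphi_r(l)^2=l/\{N_r\log(2N_r)\}$ forces the $2$-variation to zero but violates (5.6).

We finish with a probabilistic application. Its proof uses the dyadic decomposition of Rademacher and Menshov. Lyons and Yang [12] proved a related statement, that an orthogonal series satisfying the Rademacher–Menshov condition defines a rough path.

**COROLLARY 2.** *Assume C1 and C2. Suppose that there are numbers $c_i\ge0$ such that*
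$$E\Big\|\sum_{i\in J}a_iZ_i\Big\|_*^2\le\sum_{i\in J}c_i$$
*for every interval $J$ contained in a window. Put $g_r=\log^2(2N_r)\sum_{i\in I_r}c_i$. Then (5.1) holds in each of the following cases:*

*(i) C3′ holds and $\sum_rg_r<\infty$;*

*(ii) C3 holds, $\sum a_n^2<\infty$ and $\sum_r\sqrt{g_r}<\infty$.*

PROOF. Put $W_i=a_iZ_i$ and $\rho_r(J)=\sigma_r(J)=\max_{J'\subset J}\|W_{J'}\|_*$, the maximum being over intervals. Let $D$ range over the dyadic subintervals of $I_r$, counted from its left end. They have $L=1+\lfloor\log_2N_r\rfloor$ different lengths, and every subinterval of $I_r$ is a disjoint union of at most $2L$ of them.

If $\rho_r(J)\ge s$, then the norms $\|W_D\|_*$ with $D\subset J$ and $\|W_D\|_*\ge s/(4L)$ have sum at least $s/2$. Therefore
$$s\,\mathcal N_r(s)\le2\sum_D\|W_D\|_*\,\mathbf 1\{s\le4L\|W_D\|_*\}.$$
Integrating and taking expectations, we get
$$E\int_0^\infty s\,\mathcal N_r(s)\,ds\le8L\sum_DE\|W_D\|_*^2\le8L^2\sum_{i\in I_r}c_i.$$
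By Lemma 4, $\Gamma_r=\Gamma(\rho_r,\rho_r;I_r)$ satisfies $E\Gamma_r=O(g_r)$. Also $\eta_r\le2\sqrt{\Gamma_r}+\Gamma_r$. Hence, almost surely, $\eta_r\to0$ in case (i) and $\sum\eta_r<\infty$ in case (ii). Apply Theorems B and A respectively. Q.E.D.

**REMARK.** Let $Z_n(x)=G(x)\xi_n$, where $G$ is a Lipschitz map from $H$ into the bounded operators on $H$, and $E\langle\xi_i,\xi_j\rangle=0$ for $i\ne j$. Assume C1, C2, C3′ and $\inf_nna_n>0$, so that $N_r=O(n_r)$. Corollary 2 then gives almost sure convergence whenever
$$\sum_na_n^2\,(\log 2n)^2\,E\|\xi_n\|^2<\infty.$$
No martingale or mixing property is needed. For example, $a_n=1/n$ and $\|\xi_n\|=n^\kappa$ with $0<\kappa<1/2$ are allowed, although $\sum_{i\in I_r}a_i\|\xi_i\|\to\infty$.
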